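\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\begin{document}
\title[U-statistics when truncated subjects are tallied]{U-Statistics for Left Truncated and Right Censored Data when the Truncated Subjects are Tallied}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Left truncation hides short lifetimes, and $\sqrt n$-estimation breaks down when subjects enter observation too slowly. We ask what is gained if the truncated subjects are tallied by outcome (censored, or failed from a given cause), with none of their times recorded. For bounded U-statistic kernels we obtain the exact information bound, an estimator, and matching minimax rates. Let $F$, $G$ and $H$ be the failure, censoring and entry distributions. Under a condition on the right tail of $H$, a survival probability is $\sqrt n$-estimable if and only if $\int_0(G^2\,dF+F^2\,dG)/H<\infty$. This replaces Woodroofe's condition $\int_0 dF/H<\infty$. If $F$ and $G$ have positive continuous densities at the origin and $H(t)\asymp t^\beta$, the threshold moves from $\beta=1$ to $\beta=3$. Beyond it the minimax error is $n^{-2/(1+\beta)}$, the square of the best error available from the total number of truncated subjects alone. We apply the results to testing independence of time and cause of failure.
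\end{abstract}
\maketitle

\section{Introduction}

In many lifetime studies a subject is followed only from an entry time $L$. If the failure time $X$ or the censoring time $C$ comes earlier, the subject is truncated. The usual theory supposes that such a subject leaves no trace. Sometimes a trace remains. A power company may know how many transformers it scrapped, and why, before it began to record their ages. A transplant registry may know how many patients died and how many withdrew before registration, without knowing when.

Our question comes from the sampling scheme of Sudheesh, Anjana and Xie (2021). With $T=\min(X,C)$, $\delta=I(X<C)$, $\epsilon=I(L<T)$ and cause of failure $J$, they take the data to be $n$ independent copies of $(T\epsilon,\delta,J\delta)$. The factor $\epsilon$ erases the time of a truncated subject, but not its outcome. Read literally, the scheme supplies a \emph{tally} of the truncated subjects by outcome, which their statistics do not use. What is this tally worth?

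One might expect finitely many counts to reduce a variance and no more. In fact they change the rate of convergence. Suppose that a fraction $p_1$ of the population fails, and a fraction $p_0$ is censored, before anyone is under observation. The survival probability at the end of this period is $1-p_1$ if the failures came first, and $1-p_1/(1-p_0)$ if they came last. The total count reveals only $p_0+p_1$. The tally reveals both fractions and leaves an ambiguity of order $p_0p_1$. We show that the same passage from first to second order occurs when early risk sets are sparse but not empty.

Let $F$ and $H$ be the distribution functions of $X$ and $L$. Woodroofe (1985) proved $\sqrt n$-convergence of the product-limit estimator when $\int dF/H<\infty$, and showed that it can fail otherwise. The condition fails whenever $X$ and $L$ are both exponential. It is also assumed in the central limit theorem of Stute and Wang (2008) for product-limit integrals. Efficiency is studied by Keiding and Gill (1990), Wang et al.\ (2022) and Morenz et al.\ (2024). Knowledge of the total sample size is used by Li and Qin (1998) in a semiparametric model, and by Shen (2014) nonparametrically. We have not seen the full text of these last two papers, and claim no priority for using the total count. We know of no work on a tally by outcome, or on the effect of either kind of count on the attainable rate.

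Datta et al.\ (2010) developed inverse probability weighted U-statistics for right censored data, and Sudheesh et al.\ (2021) proposed an extension to left truncation. The latter estimate the weight by the product-limit estimator for $C$, which omits the factor $H$, so we do not rely on their limit theorems. Our estimator also uses inverse weights. It then places the mass that is still missing at time zero, divided among the outcomes as the tally requires.

Section 2 contains the information bound, the estimator and the minimax rates. Section 3 treats survival probabilities and a test for competing risks. Section 4 lists open problems. Proofs are in the Appendix.

\section{Proposed statistics}

Let $(X,J)$, $C$ and $L$ be independent, with $J\in\{1,\dots,k\}$. The nonnegative variables $X,C,L$ have continuous distribution functions $F,G,H$, and $\bar F=1-F$, $\bar G=1-G$. Call $K=J\delta\in\{0,\dots,k\}$ the \emph{label}, and let $P$ be the law of $Z=(T,K)$. Put
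\[
P_j(t)=P(T\le t,K=j),\quad R=\sum_jP_j,\quad S=1-R=\bar F\bar G,\quad y=HS .
\]
We write $Pf=\int f\,dP$ and $P(f;A)=\int_Af\,dP$, and ignore labels of probability zero. Every $P$ with continuous $R$ arises in this way if infinite $X$ or $C$ is allowed (Tsiatis, 1975). We may therefore take $(P,H)$ as the parameter.

There are $n$ independent subjects. When $\epsilon=1$ we observe $(L,T,K)$. When $\epsilon=0$ we observe only that fact in the \emph{count design}, and we also observe $K$ in the \emph{tally design}. Lower bounds for the count design apply also to the classical design, in which $n$ is unknown.

Fix $\tau>0$. Let $\tilde X=(X,J)$ if $X\le\tau$, and let $\tilde X$ be a symbol $\partial$ otherwise. The target is
\[
\theta=E\,h(\tilde X_1,\dots,\tilde X_m),
\]
where the kernel $h$ is bounded, measurable, symmetric and defined also for failures at time zero. We assume the following throughout.
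\begin{itemize}
\item[C1:] $H(T)>0$ almost surely, and $0<R(\tau)<1$.
\item[C2:] $\int dH/S<\infty$.
\item[C3:] $|h((t,j),x_2,\dots,x_m)-h((0,j),x_2,\dots,x_m)|\le\kappa_0\{R(t)+I_t\}$ for some $\kappa_0$, where $I_t$ indicates that one of $x_2,\dots,x_m$ is a failure by time $t$.
\end{itemize}
Condition C2 concerns late entries only, and allows $H$ to vanish arbitrarily fast at the origin. Condition C3 holds for every kernel that depends only on ranks and causes. It also holds for Lipschitz kernels when $t/R(t)$ is bounded on $(0,\tau]$.

For a finite signed measure $\nu$ on $[0,\infty)\times\{0,\dots,k\}$ put $A_j(dt)=\nu(dt,j)/\nu(T\ge t)$ on $[0,\tau]$, and $A=\sum_{j\ge1}A_j$. Define, by product integrals,
\[
F_\nu(dt,j)=\prod_{s<t}\{1-A(ds)\}A_j(dt),\qquad
F_\nu\{\partial\}=\prod_{s\le\tau}\{1-A(ds)\},
\]
and let $\Psi(\nu)=\int h\,dF_\nu^{\otimes m}$. Then $\theta=\Psi(P)$. The derivative of $\Psi$ at $P$ is the usual influence function for right censored data,
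\begin{equation}\label{phi}
\phi(t,j)=I(j\ge1,\,t\le\tau)\,\tilde h_j(t)-\sum_{l\ge1}\int_0^{t\wedge\tau}\tilde h_l\,\frac{dP_l}{S}.
\end{equation}
Here $h_1(x)=Eh(x,\tilde X_2,\dots,\tilde X_m)$ and
\[
\tilde h_j(t)=m\{h_1(t,j)-E(h_1(\tilde X)\mid X>t)\}/\bar G(t).
\]
The function $\phi$ is bounded and $P\phi=0$.

First we find the information bound. Consider the submodels $(1+xa)dP$, $(1+xb)dH$, with $a,b$ bounded and of mean zero. The score is $s=E\{a(Z)+b(L)\mid\text{observed record}\}$, and the bound is
\[
V^*=\sup_{a,b}\{P(\phi a)\}^2/Es^2 .
\]
No regular estimator has asymptotic variance below $V^*$. If $V^*=\infty$, no estimator is $\sqrt n$-consistent locally uniformly (van der Vaart, 1998, Chapter 25). For a function $c$ of the label, put $g_c=\phi-c(K)$, $\Gamma_c(t)=P(g_c;T\le t)$ and
\begin{equation}\label{V}
V(c)=P\phi^2+\int_0^\infty\Big\{P(g_c^2;T\le t)+\frac{\Gamma_c^2(t)}{S(t)}\Big\}\frac{dH(t)}{H^2(t)} .
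\end{equation}

\begin{theorem}\label{info}
We have $V^*=\min_cV(c)$. The minimum is over constants in the count design, and over all functions of the label in the tally design. Moreover, $V(c)<\infty$ if and only if $P(g_c^2/H)<\infty$.
\end{theorem}

Next we construct the estimator. Discard at most three subjects so that $4$ divides $n$. Let $\mathcal I,\mathcal I'$ be disjoint groups of $n'$ subjects, chosen at random. From $\mathcal I'$ we estimate $1/H$ by
\[
\widehat w(t)=\prod_{i\in\mathcal I':\ \epsilon_i=1,\ L_i>t}\Big\{1+\frac1{Y(L_i)}\Big\},\qquad
Y(t)=\sum_{i\in\mathcal I'}I(L_i\le t<T_i).
\]
This is a reversed-time form of the modified product-limit estimator of Stute and Wang (2008). With $\Delta_z$ the unit mass at $z$, put
\begin{equation}\label{Phat}
\widehat P=\frac1{n'}\sum_{i\in\mathcal I}\Big[\epsilon_i\widehat w(T_i)\Delta_{Z_i}+\{1-\epsilon_i\widehat w(T_i)\}\Delta_{(0,\ell(K_i))}\Big].
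\end{equation}
In the tally design $\ell(j)=j$. In the count design $\ell$ is any constant label. The statistic $\Psi(\widehat P)$ is a weighted U-statistic, diagonal terms included, of the observed subjects and of pseudo-observations at time zero. Set it to zero if it is undefined. Take $n'=n/2$, and let $\widehat\theta$ be the average of the two values obtained by exchanging $\mathcal I$ and $\mathcal I'$, as in Schick (1986). There is no tuning parameter.

The relevant rates are
\[
\rho_n^2=\int\omega\,dR,\qquad r_n^2=\int R^2\omega\,dR,\qquad\text{where }\ \omega=\min\Big\{R,\frac1{nH}\Big\}.
\]
Let $\mathcal N=\{P':|dP'/dP-1|\le1/2\}$, with $H$ held fixed.

\begin{theorem}\label{upper}
\textup{(a)} Uniformly over $\mathcal N$, the error of $\widehat\theta$ is $O_p(r_n)$ in the tally design and $O_p(\rho_n)$ in the count design.

\textup{(b)} In the tally design suppose that $\int R^2\,dR/H<\infty$, and put $c_0(j)=\phi(0,j)$. Then $\widehat\theta$ is regular, and $\sqrt n(\widehat\theta-\theta)$ converges in distribution to $N(0,V(c_0))$.

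\textup{(c)} If in addition $\int dP_j/H=\infty$ for every label, then $V(c_0)=V^*$, so $\widehat\theta$ is efficient.
\end{theorem}

The rates in (a) cannot be improved in general. Say that a label $j$ is \emph{present at the origin} if $dP_j\ge\kappa\,dR$ on $(0,t_0]$, for some $\kappa>0$ and some $t_0$ with $R(t_0)>0$.

\begin{theorem}\label{lower}
In each case below there is $\kappa'>0$ such that, for large $n$, every estimator $\check\theta$ satisfies
\[
\sup_{P'\in\mathcal N}\Pr\nolimits_{P'}\{|\check\theta-\Psi(P')|\ge\kappa' d_n\}\ge1/4,
\]
even if $H$ is known.

\textup{(a)} Tally design, with $d_n=r_n$: some label $j$ is present at the origin, and on $(0,t_0]$ the difference $\phi(t,j)-\phi(0,j)$ has constant sign and modulus at least $\kappa R(t)$.

\textup{(b)} Count design, with $d_n=\rho_n$: two labels $j,j'$ are present at the origin and $\phi(0,j)\ne\phi(0,j')$.
\end{theorem}

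\section{Applications}

\subsection{Survival probabilities}
Let $k=1$ and $\theta=\bar F(\tau)$. When $F$ and $G$ have different orders at the origin, the condition in Theorem \ref{upper}(b) can be weakened. A one-step estimator reaches the exact boundary.

Divide the subjects into four equal groups. Within a group let $N_j$ count the observed exits with label $j$, and let $Y_-(t)=\sum_iI(L_i<t\le T_i)$. Compute
\[
1/u(t)=\prod_{s\le t}\{1+N_1(ds)/Y_-(s)\},\qquad
1/v(t)=\prod_{s\le t}\{1+N_0(ds)/Y_-(s)\}
\]
from the first and second groups respectively. Insert them in the doubly robust estimating function for censored data (van der Laan and Robins, 2003),
\[
\widehat f(t,j)=u(\tau)\Big\{1-\frac{jI(t\le\tau)}{u(t)v(t)}+\int_{(0,t\wedge\tau]}\frac{d(1/u)}{v}\Big\}.
\]
Compute $\widehat P$ from the third and fourth groups. Let $\widetilde\theta$ be the average of $\widehat P\widehat f$ over the four cyclic rotations of the groups.

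\begin{theorem}\label{surv}
\textup{(a)} In the tally design, $V^*<\infty$ if and only if
\begin{equation}\label{area}
\int_0^\tau\frac{G^2\,dF+F^2\,dG}{H}<\infty .
\end{equation}
\textup{(b)} In the count design, $V^*<\infty$ if and only if $\int_0^\tau dF/H<\infty$ or $\int_0^\tau dG/H<\infty$. Take $\ell\equiv0$ in the first case and $\ell\equiv1$ in the second.

\textup{(c)} In either design, whenever $V^*<\infty$, the estimator $\widetilde\theta$ is regular and $\sqrt n(\widetilde\theta-\theta)$ converges in distribution to $N(0,V(c))$, where $c(j)=\phi(0,\ell(j))$. In the tally design it is efficient if both integrals in \textup{(b)} diverge.
\end{theorem}

\subsection{Examples}
Suppose that failure and censoring are both present at the origin. By \eqref{gs} in the Appendix, both parts of Theorem \ref{lower} apply to $\bar F(\tau)$. Its minimax rates are thus exactly $\rho_n$ and $r_n$, for every $H$ satisfying C1 and C2. Table \ref{tab} evaluates them for $H\asymp R^\beta$ near the origin.

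\begin{table}[h]
\caption{Minimax rates for $\bar F(\tau)$}\label{tab}
\begin{tabular}{|l|l|l|}\hline
 & Count design & Tally design\\ \hline
$\beta<1$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\beta=1$ & $(\log n/n)^{1/2}$ & $n^{-1/2}$\\
$1<\beta<3$ & $n^{-1/(1+\beta)}$ & $n^{-1/2}$\\
$\beta=3$ & $n^{-1/4}$ & $(\log n/n)^{1/2}$\\
$\beta>3$ & $n^{-1/(1+\beta)}$ & $n^{-2/(1+\beta)}$\\ \hline
\end{tabular}
\end{table}

In the exponential simulation design of Sudheesh et al.\ (2021), $X$ has rate $1$, $C$ has rate $1/4$ or $2/3$, and $L$ has rate $4$. Then C2 holds and $\beta=1$. In that design no regular $\sqrt n$-estimator of $\bar F(\tau)$ exists without the tally, even when $n$ is known. With the tally, $\widehat\theta$ is asymptotically normal and efficient.

\subsection{Test for competing risks}
Let $k=2$ and $F_j(t)=\Pr(X\le t,J=j)$. Dependence between $X$ and $J$ can be measured by concordance; see Dewan et al.\ (2004) for tests of this kind. Take
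\[
\theta=\int_0^\tau(F_1\,dF_2-F_2\,dF_1).
\]
The kernel depends only on ranks and causes, so C3 holds. Suppose that $X$ and $J$ are independent, that $\pi_j=\Pr(J=j)>0$ and that $F(\tau)>0$. Then $\theta=0$. With $\psi(t)=I(t\le\tau)\{F(\tau)-2F(t)\}/\bar G(t)$, formula \eqref{phi} gives
\[
\phi(t,0)=0,\qquad\phi(t,1)=\pi_2\psi(t),\qquad\phi(t,2)=-\pi_1\psi(t).
\]
Since $\phi(0,1)\neq\phi(0,2)$, the count design has $V^*=\infty$ whenever $\int dF/H=\infty$. In the tally design $\Gamma_{c_0}=0$. If $\int R^2dR/H<\infty$, then $\sqrt n\,\widehat\theta$ is asymptotically normal with mean zero and variance
\[
\pi_1\pi_2\int_0^\infty\Big[\psi^2+\{\psi-F(\tau)\}^2\,\frac{1-H}{H}\Big]\bar G\,dF .
\]
To avoid estimating this variance, compute $\widehat\theta$ on a fixed number $d\ge2$ of equal disjoint subsamples. Refer the one-sample $t$-statistic of these values to Student's law with $d-1$ degrees of freedom (Ibragimov and M\"uller, 2010). By Theorem \ref{upper}, the test has asymptotically exact level and is consistent when $\theta\ne0$.

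\section{Conclusion}
A tally recovers how much mass of each kind was lost before observation began. It does not recover the order of the losses. This second order uncertainty accounts for the criterion \eqref{area} and for the squared rates in Table \ref{tab}.

Several questions remain open. We have not treated censoring that depends on the entry time, unbounded kernels, or the failure of C2. The limit law for $\beta\ge3$ is not derived. When $\int dP_j/H<\infty$ for some label, our estimators have the optimal rate under the conditions above, but need not have the optimal variance. All results are asymptotic, and finite sample performance has not been studied.

\section*{Appendix}

Define the backward martingale increments
\[
M^\circ(dt)=\Delta_L(dt)-I(L\le t)\frac{dH(t)}{H(t)},\qquad M(dt)=I(T>t)M^\circ(dt).
\]
The second is observable. By C1, $H(\tau)>0$. Splitting the integral at $\tau$ and using C2 gives
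\begin{equation}\label{tail}
\int_t^\infty\frac{dH}{H^2S}\le\frac1{S(\tau)H(t)}+\frac1{H^2(\tau)}\int\frac{dH}S\lesssim\frac1{H(t)} .
\end{equation}

\noindent{\bf Proof of Theorem \ref{info}:}
Since $\Gamma_c^2(t)\le R(t)P(g_c^2;T\le t)$, the integral in \eqref{V} lies between
\[
P\{g_c^2(1/H-1)\}\qquad\text{and}\qquad P\Big\{g_c^2\int_T^\infty\frac{dH}{H^2S}\Big\}.
\]
With \eqref{tail}, this proves the last assertion. The set on which $V$ is finite is therefore empty or affine. On it $V$ is a nonnegative quadratic, so the minimum is attained.

Suppose that $V(c)<\infty$, and define the observable variable
\begin{equation}\label{D}
D_c=c(K)+\frac{\epsilon\, g_c(Z)}{H(T)}+\int\frac{\Gamma_c}{y}\,dM .
\end{equation}
For $c=0$ this has the form of the influence function in Wang et al.\ (2022). Direct integration gives $\int_{[T,\infty)}dM^\circ/H=1-\epsilon/H(T)$. Hence $D_c=\phi(Z)+\int q(t,Z)M^\circ(dt)$, where $q=-g_c(Z)/H(t)$ for $t\ge T$ and $q=\Gamma_c(t)/y(t)$ for $t<T$.

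Given $Z$, the stochastic integral has mean zero and variance $\int q^2dH$. Thus $E(D_c\mid Z)=\phi$ and $ED_c^2=V(c)$. Also $Pq(t,\cdot)=0$, so $E(D_c\mid L)=0$. It follows that
\begin{equation}\label{grad}
E(D_c\,s)=P(\phi a)\quad\text{for every score }s.
\end{equation}
The Cauchy--Schwarz inequality gives $V^*\le V(c)$.

Conversely, suppose that $V^*<\infty$. The Riesz theorem gives an observable $D$ with $ED^2=V^*$, $E(D\mid Z)=\phi$ and $E(D\mid L)=0$. On $\{\epsilon=0\}$ it equals some $c(K)$, and $c$ is constant in the count design. Regard $D$ as a function of $(L,Z)$, and put $q(t,Z)=D(t,Z)-E(D\mid L\le t,Z)$. For continuous $H$ and $f\in L_2(H)$,
\[
\operatorname{Var}f(L)=\int\{f(t)-E(f(L)\mid L\le t)\}^2dH(t)
\]
(Efron and Johnstone, 1990, with time reversed). Applying this given $Z$ yields $V^*=P\phi^2+\int Pq^2(t,\cdot)\,dH(t)$.

If $t\ge T$, then $\phi=H(t)E(D\mid L\le t,Z)+\{1-H(t)\}c(K)$, so that $q=-g_c/H(t)$. Further, $E(D\mid L)=0$ implies $Pq(t,\cdot)=0$ for $H$-almost all $t$. Hence $P(q;T>t)=\Gamma_c(t)/H(t)$, and $P(q^2;T>t)\ge\Gamma_c^2/(H^2S)$. This gives $V^*\ge V(c)$. \qed

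\medskip
The other proofs use three lemmas. In the first, time may run forwards or backwards.

\begin{lemma}\label{mart}
Let a counting process $N$ have compensator $\int Y\,d\Lambda$. Suppose that $\Lambda$ is continuous, nonrandom and starts at zero, and that $Y(t)$ is predictable with the binomial$(n',y(t))$ law. Let $\xi=e^{-\Lambda}\prod(1+dN/Y)$, and let $\xi^*$ be $\xi$ stopped when it first exceeds $2$. Put $\Sigma=\int d\Lambda/(n'y)$. Then $\xi^*\le4$ and $\xi^*=1+\mathcal M-\mathcal A$, where $\mathcal M$ is a martingale and $\mathcal A$ is increasing. At every time,
\[
E\langle\mathcal M\rangle\le8\Sigma,\qquad E\mathcal A\le2\Sigma,\qquad
\Pr(\text{stopped})\le E(\xi^*-1)^2\le20\Sigma .
\]
\end{lemma}
\begin{proof}
A jump at most doubles $\xi$. Let $\xi^\dagger\le2$ be the predictable version of $\xi$, set to zero after stopping. The product rule gives
\begin{equation}\label{MA}
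d\mathcal M=\xi^\dagger\frac{I(Y>0)}Y(dN-Yd\Lambda),\qquad d\mathcal A=\xi^\dagger I(Y=0)\,d\Lambda .
\end{equation}
The first two bounds follow from $E\{I(Y>0)/Y\}\le2/(n'y)$ and $\Pr(Y=0)\le1/(n'y)$. Since $|\xi^*-1|\le3$, we have $(\xi^*-1)^2\le|\xi^*-1||\mathcal M|+3\mathcal A$. Hence $(\xi^*-1)^2\le\mathcal M^2+6\mathcal A$.
\end{proof}

Apply the lemma backwards from infinity, with $d\Lambda=dH/H$ and $\xi=H\widehat w$. By \eqref{tail},
\begin{equation}\label{xi}
E\{\xi^*(t)-1\}^2\lesssim1/\{nH(t)\}.
\end{equation}

We now introduce a trimming, used only in the proofs. Put
\[
\omega_j=\min\{P_j,1/(nH)\}\le\omega,\qquad\rho_{nj}^2=\int\omega_j\,dP_j\le\rho_n^2 .
\]
By C1 and dominated convergence $\rho_n\to0$. Also $\rho_n\ge r_n\gtrsim n^{-1/2}$. Fix $\eta\in(0,1)$. For large $n$ let $t_j$ be the largest solution of $nP_j(t)H(t)=\eta$, and let $B=\{(t,j):t\le t_j\}$. Then
\begin{equation}\label{B}
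\omega_j=P_j\text{ on }B,\qquad \frac1{nH}\le\frac{\omega_j}\eta\text{ off }B,\qquad P_j(t_j)\le\sqrt2\rho_{nj},
\end{equation}
and $nP(H;B)\le(k+1)\eta$.

Define $\widehat P^*$ by \eqref{Phat}, with $\widehat w$ replaced by $I_{B^c}\xi^*/H$. Some observed $Z_i$ falls in $B$ with probability at most $(k+1)\eta$. We have $1/\{nH(t_j)\}=P_j(t_j)/\eta\to0$, so by \eqref{xi} the chance that $\xi$ is stopped before reaching $\min_jt_j$ tends to zero. Therefore
\[
\Pr(\widehat P^*\ne\widehat P)\le(k+1)\eta+o(1).
\]
It suffices to prove $O_p$ and $o_p$ statements for $\widehat P^*$ at each fixed $\eta$. From now on constants may depend on $\eta$.

\begin{lemma}\label{lin}
Let $f$ be bounded, $c(j)=f(0,\ell(j))$ and $g=f-c(K)$.

\textup{(a)} If $|g(t,j)|\le e_j(t)$ with each $e_j$ nondecreasing, then, uniformly in $f$,
\[
(\widehat P-P)f=O_p\big(n^{-1/2}\sup|f|+\|e\|_n\big),\qquad\|e\|_n^2=\sum_j\int e_j^2\omega_j\,dP_j .
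\]
\textup{(b)} If $P(g^2/H)<\infty$ and $\Gamma(t)=P(g;T\le t)$, then
\[
\widehat Pf=\frac1{n'}\sum_{i\in\mathcal I}\Big\{c(K_i)+\frac{\epsilon_ig(Z_i)}{H(T_i)}\Big\}+\frac1{n'}\sum_{i\in\mathcal I'}\int\frac\Gamma y\,dM_i+o_p(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
(a) Condition on the data in $\mathcal I'$. Then $\widehat P^*f$ is an i.i.d.\ average with variance $\lesssim\{\sup f^2+P(g^2/H;B^c)\}/n$, and with bias
\begin{equation}\label{bias}
P\{g(\xi^*-1);B^c\}-P(g;B).
\end{equation}
By \eqref{xi}, the first term has second moment $\lesssim P(g^2/H;B^c)/n$. By \eqref{B}, this is $\lesssim\|e\|_n^2$. For the second term, Chebyshev's integral inequality and the Cauchy--Schwarz inequality give
\[
\int_0^{t_j}e_j^2P_j\,dP_j\ge\frac{P_j(t_j)}2\int_0^{t_j}e_j^2\,dP_j\ge\frac12\Big(\int_0^{t_j}e_j\,dP_j\Big)^2 .
\]
Hence $P(|g|;B)\lesssim\|e\|_n$.

(b) Replacing $I_{B^c}\xi^*$ by $1$ in the centred average changes it by a variable with second moment at most $EP\{g^2(I_{B^c}\xi^*-1)^2/H\}/n'$. This is $o(1/n)$ by dominated convergence. In \eqref{bias},
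\[
nP(|g|;B)^2\le nP(H;B)\,P(g^2/H;B)\to0 .
\]
Put $U(t)=n'^{-1}\sum_{\mathcal I'}\int_{(t,\infty)}dM_i/y$. By \eqref{tail}, $nEU^2(t)\lesssim1/H(t)$. We claim that
\begin{equation}\label{claim}
\sqrt n\,E|\xi^*(t)-1-U(t)|\to0\quad\text{whenever }H(t)>0.
\end{equation}
The term $\mathcal A$ has mean $O(1/n)$. By \eqref{MA},
\[
n'E\{\mathcal M(t)-U(t)\}^2=\int_t^\infty E\Big[\Big\{\xi^\dagger\frac{n'yI(Y>0)}Y-1\Big\}^2\frac Y{n'y}\Big]\frac{dH}{yH}.
\]
At each fixed time the variable in square brackets tends to zero in probability. It is bounded by $8n'yI(Y>0)/Y+2Y/(n'y)$, which has mean at most $18$ and a second moment bounded in $n$. Uniform integrability and then dominated convergence prove \eqref{claim}.

The left side of \eqref{claim} is $\lesssim H(t)^{-1/2}$, and $P(|g|H^{-1/2})<\infty$. By dominated convergence again, \eqref{bias} equals $P(gU)+o_p(n^{-1/2})$. Fubini's theorem identifies $P(gU)$ with the sum over $\mathcal I'$.
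\end{proof}

The last lemma linearizes a functional that is smooth in the total variation norm $\|\cdot\|$, although the estimator is not consistent in that norm. A similar telescoping argument is used for empirical measures by Jourdain and Tse (2021).

\begin{lemma}\label{smooth}
Let $\Phi$ be defined on a convex cone of finite signed measures. Suppose that its first three derivatives are integrals against measurable kernels bounded by $1$. Let $\zeta_i$ be finitely many independent random elements of the cone, with means in the cone. Put $\mu=\sum\zeta_i$, $\bar\mu=E\mu$ and $Q=\sum E\|\zeta_i-E\zeta_i\|^2$. Then
\[
E|\Phi(\mu)-\Phi(\bar\mu)-\Phi'(\bar\mu)(\mu-\bar\mu)|\le3Q .
\]
\end{lemma}
\begin{proof}
Let $\nu_i=\zeta_i-E\zeta_i$ and $\mu_i=\bar\mu+\sum_{l\le i}\nu_l$, which lies in the cone. Let $x_i(z)$ be the kernel of $\Phi'(\mu_i)-\Phi'(\bar\mu)$. For fixed $z$, Taylor expansion at each step writes $x_i(z)$ as a martingale $\mathcal M$ with $E\mathcal M^2\le Q$, plus a remainder $\mathcal R$ with $E|\mathcal R|\le Q/2$. Since $|x_i|\le2$, we get $x_i^2\le\mathcal M^2+4|\mathcal R|$. Thus $Ex_i^2(z)\le3Q$.

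Now expand $\Phi$ itself at each step. The quantity to be bounded is $\sum_i\int x_{i-1}\,d\nu_i$, plus a remainder of mean modulus at most $Q/2$. The summands are martingale differences. As $x_{i-1}$ and $\nu_i$ are independent,
\[
E\Big(\int x_{i-1}\,d\nu_i\Big)^2\le E\Big\{\|\nu_i\|\int x_{i-1}^2\,d|\nu_i|\Big\}\le3Q\,E\|\nu_i\|^2 .
\]
The total is at most $(\sqrt3+1/2)Q$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}:}
Expand the product integrals in $\Psi$ in their Peano series (Gill and Johansen, 1990). Each term integrates a bounded kernel against factors $\nu(dt,j)/\nu(T\ge t)$, with the times ordered within each series. Suppose that $\|\nu\|$ is bounded and that $\nu(T\ge t)$ is bounded away from zero on $[0,\tau]$. The terms and their first three derivatives are then dominated by convergent exponential series. So $\Psi$ has three derivatives with bounded measurable kernels on any such set. Duhamel's equation gives \eqref{phi} for the first derivative at $P$.

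Consider the cone of signed measures that are nonnegative on $\{T>0\}$. Let $\chi$ be a smooth function of the numbers $\nu\{(0,j)\}$, $\nu(T>0)$ and $\nu(T>\tau)$. Choose it equal to one near their values at $P$, with compact support in the region
\[
\sum_j|\nu\{(0,j)\}|<\tfrac14,\qquad|\nu(T>0)-1|<\tfrac14,\qquad\nu(T>\tau)>S(\tau)/2 .
\]
A constant multiple of $\Phi=\chi\Psi$ satisfies the assumptions of Lemma \ref{smooth}. By Lemma \ref{lin}(a), $\chi(\widehat P)=1$ with probability tending to one.

Given the data in $\mathcal I'$, the measure $\widehat P^*$ is a sum of independent elements of the cone. Let $\bar\mu$ be its conditional mean. By \eqref{xi} and \eqref{B},
\begin{align*}
Q&\lesssim\{1+P(1/H;B^c)\}/n\lesssim\rho_n^2,\\
\|\bar\mu-P\|&\le2P(B)+2P(|\xi^*-1|;B^c)=O_p(\rho_n).
\end{align*}
Taylor's formula gives $\Phi(\bar\mu)-\theta=(\bar\mu-P)\phi+O_p(\rho_n^2)$. The variable $\{\Phi'(\bar\mu)-\Phi'(P)\}(\widehat P^*-\bar\mu)$ has conditional mean zero and conditional variance $\lesssim\|\bar\mu-P\|^2Q$. Together with Lemma \ref{smooth}, these facts give
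\begin{equation}\label{exp}
\Psi(\widehat P)-\theta=(\widehat P-P)\phi+O_p(\rho_n^2).
\end{equation}
Since $\int_0^t\omega\,dR\le\min\{R^2(t)/2,\rho_n^2\}$, we also have
\begin{equation}\label{sq}
\rho_n^4=2\int\omega(t)\int_0^t\omega\,dR\;dR(t)\le\int\min\{R^2,2\rho_n^2\}\,\omega\,dR\le r_n^2 .
\end{equation}

By C3 and $F\le R$, we have $|h_1(t,j)-h_1(0,j)|\le m\kappa_0R(t)$. The other ingredients of \eqref{phi} also change by $O(R(t))$ between $0$ and $t\le\tau$. Beyond $\tau$, $\phi$ is bounded and $R\ge R(\tau)>0$. Hence, for some $\kappa_1$,
\begin{equation}\label{lip}
|\phi(t,j)-\phi(0,j)|\le\kappa_1R(t)\quad\text{for all }t,j .
\end{equation}
Apply Lemma \ref{lin}(a), with $e_j=\kappa_1R$ in the tally design and constant $e_j$ in the count design. With \eqref{exp} and \eqref{sq} this gives the rates in (a). The constants depend only on $H$, $m$, $k$, $\sup|h|$ and $\kappa_0$, on an upper bound for $\int dH/S$, and on lower bounds for $R(\tau)$, $S(\tau)$ and the label probabilities. These bounds, and $\rho_n$ and $r_n$, change by bounded factors over $\mathcal N$. This proves uniformity.

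If $\int R^2dR/H<\infty$, then \eqref{sq}, the bound $n\omega\le1/H$ and dominated convergence give $n\rho_n^4\to0$. By \eqref{lip}, Lemma \ref{lin}(b) applies to $\phi$. Averaging over the two halves,
\[
\widehat\theta-\theta=\frac1n\sum_{i=1}^nD_{c_0,i}+o_p(n^{-1/2}),
\]
where $D_{c_0,i}$ is \eqref{D} for subject $i$. Normality follows. Regularity follows from \eqref{grad} and Le Cam's third lemma. This proves (b).

If $V(c)$ and $V(c_0)$ are both finite, then $\sum_j\{c(j)-c_0(j)\}^2\int dP_j/H<\infty$. Under the assumption in (c) this forces $c=c_0$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{lower}:}
Use $z=R(t)$ as the time variable, and put $z_0=R(t_0)$. For $i=0,1$ define
\[
\sigma_i^2=\int_0^{z_0}z^{2i}\omega(z)\,dz,\qquad a_i(z)=z^i\omega(z)I(z\le z_0)/\sigma_i .
\]
The corresponding integrals over $(z_0,1)$ are $O(1/n)$, while $\sigma_i^2\gtrsim1/n$. Thus $\sigma_0\asymp\rho_n$ and $\sigma_1\asymp r_n$. Since $H$ is monotone, $\omega\ge\omega(z)/2$ on $[z/2,z]$. As $\omega(z)\le z$, this gives $\sigma_i^2\ge z^{2i}\omega^2(z)/16$ for $z\le z_0$. Consequently
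\begin{equation}\label{ai}
0\le a_i\le4,\quad n\int Ha_i^2\,dz\le1,\quad\int z^ia_i\,dz=\sigma_i,\quad\int a_i\,dz\le\rho_n .
\end{equation}
We compare $P$ with $P'=P+x\nu$, for a small fixed $x>0$ and a signed measure $\nu$ chosen below. In both cases $d\nu/dP$ is bounded, so $P'\in\mathcal N$ for small $x$. Also
\[
\Psi(P')-\Psi(P)=x\,\nu\phi+O(x^2\|\nu\|^2).
\]

(a) We move mass in time without changing its label. Let $\lambda=\kappa/(2\kappa_1)\le1/2$ and $a(z)=a_1(z)-\lambda^{-1}a_1(z/\lambda)$. Let $\nu$ be $a(z)\,dz$ on label $j$. Then $\int a\,dz=0$ and $\|\nu\|\le2\rho_n$. Monotonicity of $H$ and \eqref{ai} give $n\int Ha^2dz\le2+2/\lambda$. By the hypothesis and \eqref{lip},
\[
|\nu\phi|=\Big|\int\{\phi(z,j)-\phi(\lambda z,j)\}a_1(z)\,dz\Big|\ge(\kappa-\lambda\kappa_1)\sigma_1=\kappa\sigma_1/2 .
\]
Since $\rho_n^2\le r_n$, we obtain $|\Psi(P')-\Psi(P)|\gtrsim xr_n$ for small $x$.

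Consider the $\chi^2$-divergence between the two laws of one record. The untruncated records contribute $x^2P\{H(d\nu/dP)^2\}\lesssim x^2/n$. Among the truncated records only the cell $\{\epsilon=0,K=j\}$ can change. Its probability changes by $-x\int Ha\,dz$, whose square is $\lesssim x^2/n$. If this cell is null under $P$, it is null under $P'$. The divergence is therefore $O(x^2/n)$.

(b) We change labels without moving mass in time. By \eqref{lip} we may decrease $t_0$ so that $\phi(\cdot,j)-\phi(\cdot,j')$ has constant sign and is bounded away from zero on $(0,t_0]$. Let $\nu$ be $a_0\,dz$ on label $j$ and $-a_0\,dz$ on label $j'$. Then $|\nu\phi|\gtrsim\rho_n$ and $\|\nu\|\le2\rho_n$. The probability of truncation is unchanged, so the divergence is again $O(x^2/n)$.

In both cases, for small $x$ the laws of the two samples are within total variation distance $1/2$. Le Cam's two-point argument completes the proof. \qed

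\medskip
\noindent{\bf Proof of Theorem \ref{surv}:}
Here $f=\theta+\phi$ is $\widehat f$ with $(\bar F,\bar G)$ in place of $(u,v)$. Thus $\phi(0,0)=0$ and $\phi(0,1)=-\theta$. For $t\le\tau$ the product rule gives
\begin{equation}\label{gs}
\begin{aligned}
\phi(t,0)-\phi(0,0)&=\theta\int_0^t\frac{d(1/\bar F)}{\bar G}\asymp F(t),\\
\phi(0,1)-\phi(t,1)&=\theta\int_0^t\frac{d(1/\bar G)}{\bar F}\asymp G(t).
\end{aligned}
\end{equation}
On $(0,\tau]$ we have $dP_1\asymp dF$ and $dP_0\asymp dG$. Divergence of $P(g_c^2/H)$ can occur only where $H\downarrow0$, and there $F,G\to0$ by C1. So label $1$ contributes a finite amount exactly when
\[
c(1)=-\theta\ \text{ and }\int_0^\tau G^2\frac{dF}H<\infty,\qquad\text{or}\qquad\int_0^\tau\frac{dF}H<\infty .
\]
The same holds for label $0$, with $c(0)=0$ and with $F$ and $G$ exchanged. If $\int_0^\tau dF/H<\infty$, then $F/H$ is bounded on $(0,\tau]$ and \eqref{area} holds. The same is true for $G$. Theorem \ref{info} now gives (a). It also gives (b), since a constant cannot equal both $0$ and $-\theta$. If both integrals in (b) diverge, only $c=\phi(0,\cdot)$ can have finite $V(c)$. This gives the claim of efficiency once the limit in (c) is proved.

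For (c) we may assume \eqref{area}. Write
\begin{equation}\label{three}
\widehat P\widehat f-\theta=(\widehat P-P)f+(P\widehat f-\theta)+(\widehat P-P)(\widehat f-f).
\end{equation}
By Lemma \ref{lin}(b), the first term averages over the rotations to $n^{-1}\sum_iD_{c,i}+o_p(n^{-1/2})$. It remains to show that the other two are $o_p(n^{-1/2})$.

Split the product $\rho_{n0}^2\rho_{n1}^2$ according to which time is larger, as in \eqref{sq}. By \eqref{area} and dominated convergence,
\begin{equation}\label{prod}
n\rho_{n0}^2\rho_{n1}^2\le\int\min(P_1^2,\rho_{n1}^2)\frac{dP_0}H+\int\min(P_0^2,\rho_{n0}^2)\frac{dP_1}H\to0 .
\end{equation}

With probability at least $1-\eta$, no failure is observed by time $t_1$. On that event $\bar F/u=\bar F$ on $[0,t_1\wedge\tau]$, and its variation there is $O(\rho_{n1})$. On $(t_1,\tau]$ apply Lemma \ref{mart} forwards, with $d\Lambda=dP_1/S$. By \eqref{B}, $\Sigma\lesssim\rho_{n1}^2$. Doob's inequality then shows that, for any bounded function $\gamma$ independent of the first group,
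\begin{equation}\label{fw}
\sup_{t\le\tau}\Big|\int_0^t\gamma\,d(\bar F/u)\Big|=O_p(\rho_{n1}\sup|\gamma|).
\end{equation}
Taking $\gamma=1$ gives $\alpha_1:=\sup_{[0,\tau]}|1/u-1/\bar F|=O_p(\rho_{n1})$. In the same way $\alpha_0:=\sup_{[0,\tau]}|1/v-1/\bar G|=O_p(\rho_{n0})$.

Direct integration gives $P\widehat f=u(\tau)\{1+\int_0^\tau(\bar G/v)\,d(\bar F/u)\}$. Since $v$ is independent of $u$, \eqref{fw} yields
\[
P\widehat f-\theta=u(\tau)\int_0^\tau\Big(\frac{\bar G}v-1\Big)d\Big(\frac{\bar F}u\Big)=O_p(\rho_{n0}\rho_{n1}).
\]

Finally, for $t\le\tau$,
\[
\widehat f(t,0)-\widehat f(0,0)=u(\tau)\int_0^t\frac{d(1/u)}v,\qquad
\widehat f(0,1)-\widehat f(t,1)=u(\tau)\int_0^t\frac{d(1/v)}{u_-}.
\]
Subtract \eqref{gs} and integrate by parts. On the event $\alpha_0+\alpha_1\le1$, the function $d=\widehat f-f$ satisfies $\sup|d|\lesssim\alpha_0+\alpha_1$ and, for all $t$,
\begin{align*}
|d(t,0)-d(0,0)|&\lesssim\alpha_1+\alpha_0\{F(t)+I(t>\tau)\},\\
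|d(t,1)-d(0,1)|&\lesssim\alpha_0+\alpha_1\{G(t)+I(t>\tau)\}.
\end{align*}
Use these bounds as envelopes in Lemma \ref{lin}(a), conditionally on the first two groups. In the count design, the label $j$ with $\ell(j)\ne j$ has $\rho_{nj}=O(n^{-1/2})$, and for it we use the envelope $2\sup|d|$. By \eqref{area}, the last term of \eqref{three} is
\[
O_p\{\alpha_1\rho_{n0}+\alpha_0\rho_{n1}+(\alpha_0+\alpha_1)n^{-1/2}\}.
\]
By \eqref{prod}, both remainders are $o_p(n^{-1/2})$. \qed

\end{document}
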